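# Omni-learners: The Minimax Regret Exponent of Generative Models for Potential Outcomes under Lipschitz Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of potential outcomes promise that one fitted model can guide the treatment decisions of users with different preferences. However, it is unknown how good these decisions can be when no model is assumed to be correct. In this paper, we answer this question for a binary treatment. Each decision-maker has a Lipschitz utility and a treatment cost, follows the fitted model, and is compared with the best rule in a benchmark class.

Consider $d_x$ covariates, a $d_y$-dimensional outcome space, a known propensity score with strong overlap, and benchmarks such as threshold rules, linear rules, or trees of bounded depth. We prove that the minimax expected regret is $n^{-1/(2+\min\{d_x,d_y\})}$, up to logarithmic factors. In contrast, a single known utility admits the rate $n^{-1/2}$. When all bounded utilities on an infinite outcome space are allowed, we characterize the minimax regret, again up to logarithmic factors, for every benchmark class that contains the two constant rules and at least one other rule.

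Our lower bounds hold for every generative learner, even one that observes both potential outcomes. Our upper bounds are attained by two *omni-learners*. The one that attains the rate for $d_y\le d_x$ is also rate doubly robust, with the error of the outcome model measured in Wasserstein distance.

## 1 Introduction

Causal machine learning supports treatment decisions by predicting potential outcomes (POs). Yet the same prediction can call for different decisions. In cancer care, for example, one patient may accept severe side effects for a small chance of remission, while another may not. A conditional average cannot serve both.

This motivates learning the **conditional distributions of potential outcomes (CDPOs)** with generative models. A model is fitted once, and each decision-maker then evaluates their own utility under it. Melnychuk & Feuerriegel (2025) proposed GDR-learners for this task. These are doubly-robust learners that target the best projection of the CDPOs on a model class, which need not contain the ground truth.

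However, a good projection need not lead to good decisions. In this work, we thus ask: **how well can one learned generative model serve all decision-makers?** We compare each decision-maker who follows the model with the best rule, for that decision-maker, in a simple benchmark class. We assume neither smoothness of the CDPOs nor a correct model.

A rule trained for one known utility has regret of order $n^{-1/2}$ for any benchmark class of finite VC dimension. We show that a shared generative model is polynomially worse for the usual benchmark classes. It suffers a curse of dimensionality even if the benchmark rules only threshold a single covariate. At the same time, only the *smaller* of the covariate and outcome dimensions matters.

Our **contributions** are the following. The minimax statements assume strong overlap and a known propensity score, and they hold up to logarithmic factors.

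1. For Lipschitz utilities and benchmarks such as threshold rules, linear rules, and trees of bounded depth, the minimax regret is $n^{-1/(2+\min\{d_x,d_y\})}$ (Theorem 4).
2. For arbitrary bounded utilities on an infinite outcome space, the minimax regret is determined by the dual packing number of the benchmark class (Corollary 1). This holds for every class that contains the constant rules and a non-constant rule.
3. We construct learners that attain these rates and bound the effect of nuisance errors on them (Theorems 1 and 2).

## 2 Related Work

We review the closest lines of work here and credit the origins of our techniques in Appendix A.

**Generative models for POs.** Kennedy et al. (2023) studied doubly-robust projections of counterfactual densities. Luedtke & Fukumizu (2025) and Melnychuk & Feuerriegel (2025) developed doubly-robust losses for generative models, and Tamano & Imaizumi (2026) studied the minimax optimality of a Wasserstein approach. These works control a distributional error, whereas we control the regret of the induced decisions.

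**Policy learning.** For one known utility, the minimax regret against a class of VC dimension $D$ is of order $\sqrt{D/n}$ (Kitagawa & Tetenov, 2018). Doubly-robust scores extend this rate to observational data (Athey & Wager, 2021). The rule must be retrained for each utility.

**Omniprediction.** Our criterion is a version of omniprediction (Gopalan et al., 2022). Kim & Perdomo (2023) extended that notion to binary outcomes that depend on the decision. For binary labels, nearly root-$n$ rates are attainable (Okoroafor et al., 2025). Upper bounds for richer labels are given by Gopalan et al. (2024), Lu et al. (2025), and Hu et al. (2026).

A recent preprint (arXiv:2612.32399) proves lower bounds for a fixed number of classes and for Lipschitz or proper losses. Our obstruction is different: with two actions and a fixed number of outcomes, Theorem 2 gives a nearly root-$n$ rate.

**Decision calibration.** Decision calibration (Zhao et al., 2021) asks a model to predict the value of its own decisions. Tang et al. (2025) gave dimension-free algorithms for smoothed decisions and a lower bound for *verifying* the property. Lower bounds for calibration do not directly apply to our problem, since omniprediction does not require calibration (Casacuberta et al., 2026).

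**Research gap.** We are not aware of earlier matching bounds that describe how the regret of a shared model depends jointly on the covariates, the outcome space, and the benchmark class. Table 1 summarizes our results.

**Table 1: Minimax regret with a known propensity score.** Logarithmic factors are omitted. The dual packing number $M_{\mathcal X}$ is defined in Section 3.

| Decision-makers | Benchmark class | Regret | Source |
|---|---|---|---|
| One known utility | VC dimension $D$ | $\sqrt{D/n}$ | Kitagawa & Tetenov (2018) |
| All Lipschitz utilities on $[0,1]^{d_y}$ | Thresholds, linear rules, bounded-depth trees | $n^{-1/(2+\min\{d_x,d_y\})}$ | **Theorem 4** |
| All bounded utilities, infinitely many outcomes | Any class strictly containing the constant rules | $\inf_\epsilon\{\epsilon+\sqrt{M_{\mathcal X}(\epsilon)/n}\}$ | **Corollary 1** |

## 3 Decisions based on CDPOs

**Notation.** For a measure $Q$, we write $Q(f)=\int f\,dQ$, and $\delta_y$ is the point mass at $y$. The propensity score is $\pi_a(x)=\mathbb P(A=a\mid X=x)$. The law of $Y$ given $X=x$ and $A=a$ is $\xi_a(\cdot\mid x)$. The symbol $\lesssim$ hides a constant factor. As is customary, we assume that suprema and selections over the benchmark class are measurable.

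**Problem setup.** We observe $n\ge2$ i.i.d. copies of $(X,A,Y)\in\mathcal X\times\{0,1\}\times\mathcal Y$. The outcome space carries a metric $\rho$, and each $\rho(\cdot,y)$ is measurable. We normalize the metric so that $\rho\le1$ and $\rho(y_-,y_+)=1$ for some pair $y_-,y_+$.

A *decision-maker* is a pair $(u,c)$ of a measurable 1-Lipschitz utility $u:\mathcal Y\to\mathbb R$ and a treatment cost $c\in\mathbb R$. Adding a constant to $u$ changes nothing below, so we may take $0\le u\le 1$. The discrete metric $\rho(y,y')=\mathbb 1\{y\ne y'\}$ allows *all* measurable utilities with values in $[0,1]$.

**Causal assumptions and identification.** We assume (i) consistency, $Y=Y[A]$; (ii) strong overlap, $\pi_a\ge\kappa$ for a fixed $\kappa\in(0,1/2]$; and (iii) unconfoundedness, $(Y[0],Y[1])\perp\!\!\!\perp A\mid X$. Then the CDPOs equal $\xi_0$ and $\xi_1$, and the *true effect* on the utility $u$ is
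$$\tau_u(x)=\xi_1(u\mid x)-\xi_0(u\mid x).$$

**Regret.** A *generative learner* is a possibly randomized map from the data to two conditional distributions $\hat g_0(\cdot\mid x)$ and $\hat g_1(\cdot\mid x)$. It does not know $(u,c)$. The decision-maker computes the *predicted effect* and acts on it:
$$\hat\tau_u(x)=\hat g_1(u\mid x)-\hat g_0(u\mid x),\qquad \hat r(x)=\mathbb 1\{\hat\tau_u(x)>c\}.$$

Let $\mathcal R$ be a benchmark class of rules $r:\mathcal X\to\{0,1\}$. It always contains the two constant rules, and $D$ denotes its VC dimension. We define
$$\operatorname{Reg}(\hat g;u,c)=\sup_{r\in\mathcal R}\mathbb E_X\big[(r(X)-\hat r(X))(\tau_u(X)-c)\big],\qquad
\mathfrak R_n=\inf_{\hat g}\ \sup_{\mathbb P}\ \sup_{u,c}\ \mathbb E\operatorname{Reg}(\hat g;u,c).$$
In $\mathfrak R_n$, the distribution $\mathbb P$ is restricted only by (i)–(iii), and the learner is given the propensity score.

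**Outlook.** Two packing numbers will govern $\mathfrak R_n$.

- $M_{\mathcal Y}(\epsilon)$ is the largest number of outcomes at mutual distances greater than $\epsilon$.
- $M_{\mathcal X}(\epsilon)$ is the *dual packing number* of $\mathcal R$. It is the largest $K$ for which there are points $x_1,\dots,x_K$ and a finitely supported distribution $\nu$ on $\mathcal R$ with $\nu\{r:r(x_j)\ne r(x_k)\}>\epsilon$ for all $j\ne k$.

Either may be infinite. The first counts the outcomes that utilities can tell apart, and the second counts the patients that benchmark rules can tell apart.

## 4 Naïve approaches

**One rule per decision-maker.** One can maximize an inverse-propensity-weighted estimate of welfare over $\mathcal R$, separately for each $(u,c)$. This gives regret $O(\sqrt{D/n})$, but it does not produce a model. Any model must predict effects that are *linear* in $u$, and our lower bounds show that this constraint is costly.

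**Estimating the CDPOs.** Let $\mathsf W(Q,Q')=\sup_u|Q(u)-Q'(u)|$, where the supremum runs over utilities. This is the 1-Wasserstein distance in its dual form. Since $(r-\hat r)(\hat\tau_u-c)\le0$, we have
$$\operatorname{Reg}(\hat g;u,c)\le\mathbb E_X|\hat\tau_u-\tau_u|\le\sum_a\mathbb E_X\,\mathsf W\big(\hat g_a(\cdot\mid X),\xi_a(\cdot\mid X)\big).\tag{1}$$
This bound is useful under smoothness or correct specification. For a projection on a misspecified class, its right-hand side does not vanish. We therefore target the regret directly.

## 5 Omni-learners

Our learners have two stages. The first stage fits the nuisance functions on independent data, and we treat them as fixed. We require that $\hat\pi_a\ge\kappa$, that $\hat\pi_0+\hat\pi_1=1$, and that $\hat\xi_a$ is a conditional distribution. It need not have a density. We write $\hat w_a=\mathbb 1\{A=a\}/\hat\pi_a(X)$ and $m=\lfloor n/2\rfloor$.

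The second stage discretizes either the covariates or the outcomes at a resolution $\epsilon$.

**(a) Stratified omni-learner.** Given a query $x$, form a pool of $2m$ units with covariates $X_1,\dots,X_{2m-1},x$. Lemma 1 in Appendix C splits the pool at random into at most $M_{\mathcal X}(\epsilon)$ strata, on which every benchmark rule is nearly constant on average. We apply the lemma after a uniform shuffle, so that all units are treated symmetrically. For each stratum $C$, let
$$g_a^C=\frac{\sum_{i\in C,\,i\le m}\hat w_{a,i}\,\delta_{Y_i}}{\sum_{i\in C,\,i\le m}\hat w_{a,i}},$$
with $g_a^C=\delta_{y_-}$ if the denominator is zero. The output $\hat g_a(\cdot\mid x)$ is $g_a^C$ for the stratum of the query.

**(b) Hedged omni-learner.** This learner repeatedly refits a generator in favor of the decision-makers who have been served worst so far.

*Grid.* Take $J=M_{\mathcal Y}(\epsilon)$ outcomes $y_1,\dots,y_J$ at mutual distances greater than $\epsilon$. Every outcome is within $\epsilon$ of one of them. We extend each $v\in\mathbb R^J$ to a function on $\mathcal Y$ by using the nearest grid point. Set $\eta=\epsilon^3/J$.

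*Experts.* An expert is a triple $e=(v,b,r)$ with the following components:

- $v$ is a non-constant vector obtained by rounding $(u(y_j))_{j\le J}$ down to multiples of $\eta$, for some utility $0\le u\le1$;
- $b\in[-1,1]$ is a multiple of $\eta$;
- $r$ belongs to a subclass of $\mathcal R$ that has one representative for each labeling of $X_1,\dots,X_m$.

Let $\mathcal E$ be the finite set of experts.

*Dithering.* Let $U_1,\dots,U_J$ be independent and uniform on $[0,1]$. For a pair $p=(p_0,p_1)$ of distributions on the grid, define
$$\tilde p_0=(1-\epsilon)p_0+\epsilon\delta_{y_1},\qquad \tilde p_1=(1-\epsilon)p_1+\frac\epsilon J\sum_{j=1}^J\big(U_j\delta_{y_j}+(1-U_j)\delta_{y_1}\big),$$
and let $T_v(p)=\tilde p_1(v)-\tilde p_0(v)$.

*Training.* Start from uniform weights $q_1$ on $\mathcal E$. In round $t=1,\dots,m$, let $p_t(x)$ be the minimum-norm solution of the convex problem
$$\min_p\ \sum_{e=(v,b,r)}q_t(e)\,\mathbb E_U\big[(T_v(p)-b)_+-r(x)(T_v(p)-b)\big].\tag{2}$$
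Let $\sigma_{t,e}(x)=\mathbb P_U\{T_v(p_t(x))>b\}$. Using observation $m+t$, compute the doubly-robust score and the estimated regret
$$\psi_v=\sum_a(2a-1)\Big[\hat\xi_a(v\mid X)+\hat w_a\big(v(Y)-\hat\xi_a(v\mid X)\big)\Big],\qquad \ell_t(e)=\big(r(X)-\sigma_{t,e}(X)\big)(\psi_v-b).$$
Then update $q_{t+1}(e)\propto q_t(e)\exp(\lambda\ell_t(e))$, where $\lambda=(2+1/\kappa)^{-1}\sqrt{2\log|\mathcal E|/m}$.

*Output.* Draw $t$ uniformly and draw $U$ once. At each $x$, return the dithered version of $p_t(x)$.

### 5.1 Theoretical properties

In the next two theorems, the hidden constants depend only on $\kappa$.

**Theorem 1 (Stratified omni-learner).** *Let $\epsilon\in(0,1]$ and $M_{\mathcal X}(\epsilon)<\infty$. Under (i)–(iii), every decision-maker satisfies*
$$\mathbb E\operatorname{Reg}(\hat g;u,c)\lesssim\epsilon+\sqrt{M_{\mathcal X}(\epsilon)/n}+\mathbb E|\hat\pi_1(X)-\pi_1(X)|.$$

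*Proof.* See Appendix C.1. ∎

**Theorem 2 (Hedged omni-learner and double robustness).** *Let $\epsilon\in(0,1/2]$, $J=M_{\mathcal Y}(\epsilon)<\infty$, and $D<\infty$. Under (i)–(iii), every decision-maker satisfies*
$$\mathbb E\operatorname{Reg}(\hat g;u,c)\lesssim\epsilon+\sqrt{\frac{J\log(J/\epsilon)+D\log n}{n}}+\Delta,$$
*where*
$$\Delta=\sum_a\mathbb E\Big[|\hat\pi_a(X)-\pi_a(X)|\cdot\mathsf W\big(\hat\xi_a(\cdot\mid X),\xi_a(\cdot\mid X)\big)\Big].$$

*Proof.* See Appendix C.2. ∎

**Interpretation.** The first bound does not depend on the outcome space. Apart from the nuisance term, the second depends on the covariates only through $D$. By the Cauchy–Schwarz inequality, $\Delta$ is at most a sum of products of two $L_2$ errors. The nuisance terms of both theorems vanish when the propensity score is known.

### 5.2 Minimax optimality

We now turn to our main results. They show that, in the settings of Table 1, no generative learner improves on the omni-learners by more than logarithmic factors.

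**Theorem 3 (General lower bound).** *Let $\gamma,\mu\in(0,1)$, and let $K$ be an integer with $2\le K\le\min\{M_{\mathcal X}(\gamma),\,M_{\mathcal Y}(\mu)-2\}$. Then, with a universal constant,*
$$\mathfrak R_n\gtrsim\min\Big\{\sqrt{K/n},\ \frac{\gamma\mu}{\log^2(K/\gamma)}\Big\}.$$

**Corollary 1 (Characterization for arbitrary bounded utilities).** *Let $\mathcal Y$ be infinite, let $\rho$ be the discrete metric, and let $\mathcal R$ contain a non-constant rule. Put $\epsilon_n=\inf_{0<\epsilon\le1}\{\epsilon+\sqrt{M_{\mathcal X}(\epsilon)/n}\}$. Then, with constants that depend only on $\kappa$,*
$$\epsilon_n/\log^2n\ \lesssim\ \mathfrak R_n\ \lesssim\ \epsilon_n .$$

*Proof of Theorem 3 and Corollary 1.* See Appendices C.3 and C.4. ∎

For Euclidean outcomes, the product $\gamma\mu$ in Theorem 3 leaves a polynomial gap to the upper bounds. A construction that uses all scales at once closes it.

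**Theorem 4 (Minimax regret exponent).** *Let $\mathcal X=[0,1]^{d_x}$, and assume the following.*

*(a) $\mathcal R$ contains all threshold rules $\mathbb 1\{x_s\ge t\}$. Moreover, for some $C_0$, any $N\ge1$ rules of $\mathcal R$ take at most $C_0N^{d_x}$ joint values on $\mathcal X$.*

*(b) Either $M_{\mathcal Y}(\epsilon)\asymp\epsilon^{-d_y}$ on $(0,1)$ for a real $d_y>0$, or $M_{\mathcal Y}(\epsilon)=\infty$ for some $\epsilon>0$. In the latter case, set $d_y=\infty$.*

*Let $d=\min\{d_x,d_y\}$. Then, with constants that do not depend on $n$,*
$$n^{-1/(2+d)}\,(\log n)^{-4-5/d}\ \lesssim\ \mathfrak R_n\ \lesssim\ n^{-1/(2+d)}\,\log n .$$

*Proof.* See Appendices C.3 and C.5. ∎

**Interpretation.** Suppose that two utilities have the same true effect on a subgroup that the benchmark rules can isolate. We show that a model with small regret must then predict nearly the same effect for both on that subgroup. We call this property *locality*.

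In our hard instances, the outcome carries information about the covariates, as a post-treatment image would. Applying locality one binary digit at a time forces the model to reproduce this information at a fine resolution. We then consider a utility whose true effect is constant because it cancels a small unknown effect in each fine subgroup. A model that serves this utility would reveal those unknown effects, although the sample is too small to determine them.

**Scope of the lower bounds.** The proofs use a randomized trial and remain valid if both POs are observed. They use only the linearity of $u\mapsto\hat\tau_u(x)$. Hence they cover every architecture and loss, as well as signed pseudo-distributions. They do not contradict guarantees for estimating a projection, which concern a different target. They are also worst-case statements, so structural assumptions on the CDPOs may allow faster rates.

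### 5.3 Instantiations

**Interpretable benchmarks.** Threshold rules, linear rules, and trees of bounded depth satisfy condition (a). Indeed, $N$ such rules involve $O(N)$ hyperplanes, whose arrangement has $O(N^{d_x})$ faces. All three classes thus have the same exponent.

**Outcome manifolds.** Condition (b) concerns the intrinsic dimension. It holds for $[0,1]^{d_y}$ and for compact smooth $d_y$-dimensional submanifolds of any Euclidean space. Hölder utilities of order $s\le1$ on $[0,1]^k$ correspond to $\rho(y,y')=\|y-y'\|_\infty^s$, so $d_y=k/s$.

**Binary covariates.** Let $\mathcal X=\{0,1\}^{d_x}$, and let $\mathcal R$ consist of the constants and the $d_x$ coordinates. One known utility has regret $O(\sqrt{\log(d_x+2)/n})$.

Now allow all bounded utilities on an infinite outcome space, and let $n\le2^{d_x}$. Take $K=n$ points that differ within the first $\lceil\log_2n\rceil$ coordinates. Theorem 3 with $\gamma=1/(2\lceil\log_2n\rceil)$ and $\mu=1/2$ gives $\mathfrak R_n\gtrsim1/\log^3n$. Thus the regret decays at most polylogarithmically until the sample size is exponential in $d_x$.

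**Observational data.** If $d_y\le d_x$, the upper bound of Theorem 4 remains valid whenever $\Delta\lesssim n^{-1/(2+d)}$. If $d_y>d_x$, it remains valid whenever the $L_1$ error of the propensity score is $O(n^{-1/(2+d)})$. We do not claim double robustness at the optimal rate in the latter case.

**Conclusion.** We determined the minimax regret exponent of generative models that are shared among decision-makers with Lipschitz utilities. Our results are statistical: the omni-learners are not claimed to run in polynomial time, and their outputs need not be close to the true CDPOs. The exact logarithmic factors remain open, as do matching bounds for an arbitrary pair of benchmark class and outcome metric.

## A Extended Related Work

**Upper bounds.** Treatment choice within strata goes back to Manski (2004). Obtaining good strata from a dual packing bound is in the spirit of Chazelle & Welzl (1989). The hedged learner adapts the online approach of Noarov et al. (2023), Roth & Shi (2024), and Okoroafor et al. (2025), including the idea of discretizing utilities after smoothing the decisions. We put the smoothing inside the generator, so that decision-makers can act exactly on its predictions, and we use the scores of Robins et al. (1994).

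**Lower bounds.** The final testing step is the classical argument of Assouad (see Tsybakov, 2009). Step 2 of Appendix C.5 is a version of the known fact that thresholds have embeddings with inverse-logarithmic margin (Forster et al., 2003). To our knowledge, the locality argument (Lemmas 2 and 3) and its use across scales are new.

## B Background materials

Besides von Neumann's minimax theorem, we use three standard facts.

**(F1) VC bounds** (Wainwright, 2019, Ch. 4). A class of VC dimension $D$ induces at most $(m+1)^D$ labelings of $m$ points. If a class of sets induces at most $s$ labelings of any $m$ points, then the empirical measure of $m$ i.i.d. points satisfies $\mathbb E\sup_B|\mathbb P_m(B)-\mathbb P(B)|\lesssim\sqrt{\log(2s)/m}$.

**(F2) Exponential weights** (Cesa-Bianchi & Lugosi, 2006, Thm. 2.2). Suppose that $|\ell_t(e)|\le\bar\ell$ and $\lambda=\bar\ell^{-1}\sqrt{2\log|\mathcal E|/m}$. Then the weights of Section 5 satisfy
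$$\max_e\sum_{t\le m}\ell_t(e)\le\sum_{t\le m}\sum_eq_t(e)\ell_t(e)+\bar\ell\sqrt{2m\log|\mathcal E|}.$$

**(F3) Testing** (Tsybakov, 2009, Ch. 2). If two distributions have Kullback–Leibler divergence at most $1/2$, then every test between them has average error probability at least $1/4$.

## C Theoretical results

In the upper bounds, we take $0\le u\le1$ and $|c|\le1$. For $|c|>1$, every generative model already gives the optimal decision. It suffices to bound the expected regret against each fixed $r\in\mathcal R$.

### C.1 Proof of Theorem 1

**Lemma 1 (Random strata).** *For any $x_1,\dots,x_N\in\mathcal X$, there is a random map $s$ from $\{1,\dots,N\}$ to itself, taking at most $M_{\mathcal X}(\epsilon)$ values, such that*
$$\mathbb E\,\frac1N\sum_i\mathbb 1\{r(x_i)\ne r(x_{s(i)})\}\le\epsilon\qquad\text{for every }r\in\mathcal R.$$

*Proof.* Consider the finite zero-sum game in which one player picks such a map and the other picks a labeling induced by $\mathcal R$. The payoff is the average in the display.

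Fix a mixed strategy $\nu$ of the second player. Take a maximal set of indices whose pairwise disagreement probabilities under $\nu$ exceed $\epsilon$. It has at most $M_{\mathcal X}(\epsilon)$ elements. By maximality, each index can be mapped to an element of this set with disagreement probability at most $\epsilon$. This map has expected payoff at most $\epsilon$ against $\nu$. The minimax theorem gives the claim. ∎

The strata are the fibers of $s$. Let the query be a fresh draw, denoted by $X_{2m}$ in this proof. The joint law of the pool and $s$ is invariant under relabeling the units. Given the covariates, $s$ is independent of the treatments and outcomes.

Let $\hat\tau^C$ and $\hat r_C$ be the predicted effect and the decision in stratum $C$. By symmetry among the units $i>m$, the expected regret against $r$ equals
$$\frac1m\,\mathbb E\sum_C\ \sum_{i\in C,\,i>m}(r(X_i)-\hat r_C)(\tau_u(X_i)-c).$$
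Replace $r(X_i)$ by $r_C=r(X_{s(i)})$. Since $|\tau_u-c|\le2$, Lemma 1 shows that this costs at most $4\epsilon$.

We have $(r_C-\hat r_C)(\hat\tau^C-c)\le0$. Hence stratum $C$ contributes at most
$$\sum_a\Big|\sum_{i\in C,\,i>m}\big(\xi_a(u\mid X_i)-g_a^C(u)\big)\Big|=\sum_a\big|E_{C,a}(u)-g_a^C(u)E_{C,a}(1)\big|\le\sum_a\big(|E_{C,a}(u)|+|E_{C,a}(1)|\big),$$
where
$$E_{C,a}(f)=\sum_{i\in C,\,i>m}\xi_a(f\mid X_i)-\sum_{i\in C,\,i\le m}\hat w_{a,i}f(Y_i).$$

For $0\le f\le1$, split this quantity as
$$E_{C,a}(f)=\sum_{i\le m}\big[\mathbb 1_C(i+m)\xi_a(f\mid X_{i+m})-\mathbb 1_C(i)\xi_a(f\mid X_i)\big]+\sum_{i\in C,\,i\le m}\big[\xi_a(f\mid X_i)-\hat w_{a,i}f(Y_i)\big].$$

For the first sum, invariance under the swaps $i\leftrightarrow i+m$ lets us insert independent random signs. At most $|C|$ terms are nonzero, and each is bounded by 1. The expected absolute value, summed over the strata, is thus at most $\mathbb E\sum_C\sqrt{|C|}$.

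For the second sum, condition on the covariates and the strata. Its terms are then independent, with variance at most $\kappa^{-2}$ and absolute mean at most $|\hat\pi_1-\pi_1|(X_i)/\kappa$.

Finally, $\sum_C\sqrt{|C|}\le\sqrt{2mM_{\mathcal X}(\epsilon)}$. The expected regret is therefore at most
$$4\epsilon+4(1+1/\kappa)\sqrt{2M_{\mathcal X}(\epsilon)/m}+(4/\kappa)\,\mathbb E|\hat\pi_1(X)-\pi_1(X)|.\qquad∎$$

### C.2 Proof of Theorem 2

**Step 1: The generator serves the weighted experts.** Fix $t$ and $x$, and write $p=p_t(x)$. Each $v$ is non-constant, so $T_v(p)$ has a density and the objective in (2) is differentiable.

Let $p'$ be the pair $(\xi_0(\cdot\mid x),\xi_1(\cdot\mid x))$ after rounding the outcomes to the grid. Then $p'_1(v)-p'_0(v)=\tau_v(x)$. The derivative of the objective at $p$ in the direction $p'-p$ is nonnegative. After division by $1-\epsilon$, this reads
$$\sum_eq_t(e)\big(r(x)-\sigma_{t,e}(x)\big)\big(\tau_v(x)-p_1(v)+p_0(v)\big)\le0.$$

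Dithering changes $p_1(v)-p_0(v)$ by at most $2\epsilon$. So if $|p_1(v)-p_0(v)-b|>2\epsilon$, then $\sigma_{t,e}(x)=\mathbb 1\{p_1(v)-p_0(v)>b\}$. In all cases, it follows that
$$(r(x)-\sigma_{t,e}(x))(p_1(v)-p_0(v)-b)\le2\epsilon.$$
Combining the two displays gives
$$\sum_eq_t(e)\big(r(x)-\sigma_{t,e}(x)\big)(\tau_v(x)-b)\le2\epsilon.\tag{3}$$

**Step 2: Every expert has small regret.** The score satisfies
$$\mathbb E[\psi_v\mid X]-\tau_v(X)=\sum_a(2a-1)\Big(\frac{\pi_a(X)}{\hat\pi_a(X)}-1\Big)\big(\xi_a(v\mid X)-\hat\xi_a(v\mid X)\big).$$
Each $v$ is uniformly within $2\epsilon$ of a utility. Hence this bias has $L_1$ norm at most $(\Delta+8\epsilon)/\kappa$. Also, $|\ell_t(e)|\le2+1/\kappa$.

Condition on the first $m$ observations, which fix $\mathcal E$. Observation $m+t$ is independent of $q_t$ and $p_t(\cdot)$. Taking expectations in (F2) and using (3), we find for every expert and a fresh $X$ that
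$$\frac1m\sum_t\mathbb E\big[(r-\sigma_{t,e})(X)\,(\tau_v(X)-b)\big]\lesssim\epsilon+\Delta+\sqrt{\log|\mathcal E|/m}.\tag{4}$$
By (F1), $\log|\mathcal E|\le(J+1)\log(3/\eta)+D\log(m+1)$.

**Step 3: From experts to all decision-makers.** Fix $(u,c)$ and $r\in\mathcal R$. Suppose first that $\max_j|u(y_j)-u(y_1)|\le\epsilon$. Then $u$ has oscillation at most $4\epsilon$, and (1) bounds the regret by $8\epsilon$.

Otherwise, the rounding $v$ of $u$ is non-constant. Take the expert $e=(v,b,\bar r)$, where $|b-c|\le\eta$ and $\bar r$ agrees with $r$ on $X_1,\dots,X_m$. We compare the regret with the left-hand side of (4) in three ways.

- In $T_u(p)$, some $U_j$ has a coefficient larger than $\epsilon^2/J$ in absolute value. So $T_u(p)$ has a density bounded by $J/\epsilon^2$. Since $|(T_u(p)-c)-(T_v(p)-b)|\le2\eta$, the two treatment probabilities differ by at most $4\eta J/\epsilon^2=4\epsilon$.
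- The net effects satisfy $|(\tau_u-c)-(\tau_v-b)|\le5\epsilon$.
- Applying (F1) to the disagreement sets of pairs of rules gives $\mathbb P\{r(X)\ne\bar r(X)\}\lesssim\sqrt{D\log n/n}$.

These bounds and (4) prove the theorem. ∎

### C.3 The locality argument

**Hard instances.** Fix distinct points $x_1,\dots,x_K\in\mathcal X$. A *channel* is a conditional distribution $Q_j(\cdot\mid k)$ on a finite set $S_j\subset\mathcal Y$. We use channels $j=1,\dots,G$, with radii $\mu_j>0$ that satisfy the following separation condition.

> **(S)** The points of $S_j$ are at mutual distances greater than $2\mu_j$. Each is at distance at least $\mu_j$ from $y_-$, from $y_+$, and from all points of the other sets $S_{j'}$.

Let $h=\frac1{12}\min\{1,\sqrt{K/n}\}$ and $a_k=G^{-1}\sum_jQ_j(\rho(\cdot,y_-)\mid k)\in[0,1]$. For $\omega\in\{\pm1\}^K$, define $\mathbb P_\omega$ as follows. The covariate $X$ is uniform on the $K$ points, $A$ is an independent fair coin, and $Y[0]=y_-$. Given $X=x_k$:

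- With probability $1/4$, choose $j$ uniformly and draw $Y[1]\sim Q_j(\cdot\mid k)$.
- Otherwise, set $Y[1]=y_+$ with probability $(2-a_k)/3+h\omega_k\in[1/4,3/4]$, and set $Y[1]=y_-$ with the remaining probability.

For $\theta:S_j\to\mathbb R$, let
$$f_{j,\theta}=\frac{4G}{\mu_j}\sum_{y\in S_j}\theta(y)\big(\mu_j-\rho(\cdot,y)\big)_+,\qquad f_0=\tfrac43\,\rho(\cdot,y_-).$$
By (S), under every $\mathbb P_\omega$ we have
$$\tau_{f_{j,\theta}}(x_k)=Q_j(\theta\mid k),\qquad\operatorname{Lip}(f_{j,\theta})\le\frac{4G}{\mu_j}\|\theta\|_\infty,\qquad\tau_{f_0}(x_k)=\tfrac23+h\omega_k.\tag{5}$$
For the Lipschitz bound, note that the bumps are 1-Lipschitz and have disjoint supports. If $z$ and $z'$ lie in the bumps around different points $y$ and $y'$, then the two heights sum to $2\mu_j-\rho(z,y)-\rho(z',y')\le\rho(z,z')$.

Fix a learner, and let $R$ be its worst-case expected regret. By rescaling,
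$$\mathbb E\operatorname{Reg}(\hat g;f,c)\le R\operatorname{Lip}(f)$$
for every measurable Lipschitz $f$, every real $c$, and every $\mathbb P_\omega$. Below, probabilities are over the data, the learner's randomness, and a fresh $X$. Effects and rules are restricted to the $K$ points.

We say that $f$ *isolates* a set $B$ of these points *with margin $\beta$* if three conditions hold:

- $\tau_f$ equals a constant $c_0$ on $B$;
- $|\tau_f-c_0|\ge\beta$ outside $B$;
- both $\mathbb 1\{\tau_f>c_0\}$ and $\mathbb 1\{\tau_f\ge c_0\}$ belong to $\mathcal R$.

In particular, a function with constant true effect isolates the set of all $K$ points with any margin.

**Lemma 2 (Locality).** *Fix $\omega$ and $t\in(0,1)$.*

*(a) If $f$ isolates $B$ with margin 1, then*
$$\mathbb P\{X\in B,\ |\hat\tau_f(X)-c_0|>t\}\le2R\operatorname{Lip}(f)/t.$$

*(b) Let $v$ isolate $B$ with margin 3. Let $w$ be Lipschitz, with $\tau_w=0$ on $B$ and $|\tau_w|\le2$ at all $K$ points. Then*
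$$\mathbb P\{X\in B,\ |\hat\tau_w(X)|>t\}\le4R\big(\operatorname{Lip}(v)+\operatorname{Lip}(w)\big)/t.$$

*Proof.* (a) At cost $c_0+t$, the benchmark rule $\mathbb 1\{\tau_f>c_0\}$ is pointwise optimal. Treating a point of $B$ loses $t$, and no decision gains anything over this rule. Therefore
$$t\,\mathbb P\{X\in B,\ \hat\tau_f(X)>c_0+t\}\le R\operatorname{Lip}(f).$$
The cost $c_0-t$ and the rule $\mathbb 1\{\tau_f\ge c_0\}$ bound the other tail in the same way.

(b) Both $v+w$ and $v-w$ isolate $B$ with margin 1 and the same $c_0$. By linearity, $|\hat\tau_w|\le\max_\pm|\hat\tau_{v\pm w}-c_0|$. Apply (a) twice. ∎

**Lemma 3 (From locality to a lower bound).** *Let the $K$ points have distinct binary codes $z(x)=(z_1(x),\dots,z_N(x))$. Suppose that the following objects exist and do not depend on $\omega$.*

*(a) For $i=1,\dots,N+1$, there is a linear map $F_i$ from functions $\theta$ on $\{0,1\}^{N-i+1}$ to measurable Lipschitz functions, such that*
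$$\tau_{F_i\theta}(x)=\theta(z_i(x),\dots,z_N(x)),\qquad\operatorname{Lip}(F_i\theta)\le\Lambda_i\|\theta\|_\infty,$$
*where $\Lambda_1\ge\dots\ge\Lambda_{N+1}$. For $i=N+1$, the function $\theta$ is a constant.*

*(b) For $i=1,\dots,N$, the points are partitioned into $m_i$ blocks. The digit $z_i$ is constant on each block. Each block is isolated with margin 3 by a function with Lipschitz constant at most $H$.*

*Then, with a universal constant,*
$$\frac1R\lesssim\sqrt{1+n/K}+\Sigma\log(N+1),\qquad\text{where }\ \Sigma=\sum_{i=1}^Nm_i(H+\Lambda_i).$$

*Proof.* Draw $\omega$ uniformly, and write $X=x_k$ with $k$ uniform. For a real $Z$, let $[Z]=\min\{1,|Z|\}$. This function is subadditive. Put $t_0=1/(32(N+1))$. Integrating the tail shows that, for any event $E$,
$$\mathbb P(E,\ |Z|>t)\le\frac\alpha t\ \text{ for all }t\in(0,1)\quad\Longrightarrow\quad\mathbb E\big(\mathbb 1_E[Z]\big)\le t_0\mathbb P(E)+\alpha\log\frac1{t_0}.\tag{6}$$

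**Step 1: The model reproduces random effect patterns.** Let $\zeta_i$ be a uniformly random sign function on $\{0,1\}^{N-i+1}$, independent of $(\omega,\hat g,X)$. Define the prediction error
$$Z_i=\hat\tau_{F_i\zeta_i}(X)-\tau_{F_i\zeta_i}(X).$$
The function $F_{N+1}\zeta_{N+1}$ has constant true effect. Lemma 2(a) and (6) thus give
$$\mathbb E[Z_{N+1}]\le t_0+2R\Lambda_{N+1}\log(1/t_0).$$

Now fix $i\le N$ and a block $B$ of the $i$-th partition, on which $z_i$ takes the value $z_B$. The expectations $\mathbb E(\mathbb 1_B(X)[Z_i])$ and $\mathbb E(\mathbb 1_B(X)[Z_{i+1}])$ do not depend on how $\zeta_i$ and $\zeta_{i+1}$ are coupled. For this block, we choose $\zeta_{i+1}=\zeta_i(z_B,\cdot)$, which has the required law.

The function $w=F_i\zeta_i-F_{i+1}\zeta_{i+1}$ then has $\tau_w=0$ on $B$ and $|\tau_w|\le2$ at all points. Moreover, $Z_i-Z_{i+1}=\hat\tau_w(X)$ when $X\in B$. Apply Lemma 2(b) conditionally on $(\omega,\zeta_i)$, and then apply (6). This gives
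$$\mathbb E\big(\mathbb 1_B(X)[Z_i]\big)\le\mathbb E\big(\mathbb 1_B(X)[Z_{i+1}]\big)+t_0\mathbb P(X\in B)+4R(H+2\Lambda_i)\log(1/t_0).$$
Summing over the blocks and then over $i$ yields
$$\mathbb E\min\{1,|Z_1|\}\le\tfrac1{32}+10R\Sigma\log(1/t_0).\tag{7}$$

**Step 2: The model resolves single points.** Let $e_j$ be the indicator function of the code $z(x_j)$, and put $p_{kj}=\hat\tau_{F_1e_j}(x_k)$. Flipping the sign of $\zeta_1$ at $z(x_k)$ preserves the joint law and changes $Z_1$ by $\pm2(p_{kk}-1)$. If $|p_{kk}-1|\ge1/2$, then $|Z_1|\ge1/2$ before or after the flip. By Markov's inequality and (7),
$$\mathbb P\{|p_{kk}-1|\ge\tfrac12\}\le2\,\mathbb P\{|Z_1|\ge\tfrac12\}\le\tfrac18+40R\Sigma\log(1/t_0).\tag{8}$$

**Step 3: The model reveals $\omega_k$.** By (5), the function
$$f=f_0/h-\sum_j\omega_jF_1e_j$$
has constant true effect $2/(3h)$ under $\mathbb P_\omega$. Its Lipschitz constant is at most $4/(3h)+\Lambda_1$. Define
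$$\hat\omega=\frac{\hat\tau_{f_0}(x_k)-2/3}{h}-\sum_{j\ne k}p_{kj}\omega_j .$$
Then $\hat\tau_f(x_k)-2/(3h)=\hat\omega-p_{kk}\omega_k$. Lemma 2(a), applied for each $\omega$, gives
$$\mathbb P\{|\hat\omega-p_{kk}\omega_k|>\tfrac12\}\le4R\Big(\frac4{3h}+\Lambda_1\Big).\tag{9}$$
Outside the events in (8) and (9), we have $|\hat\omega-\omega_k|<1$, so $\hat\omega$ has the sign of $\omega_k$.

**Step 4: The data do not determine $\omega_k$.** The statistic $\hat\omega$ is a function of $k$, the fitted model, and $(\omega_j)_{j\ne k}$. Fix $k$ and these other signs. The two possible laws of the sample differ only in one Bernoulli parameter, which lies in $[1/4,3/4]$ and is used only when $X=x_k$. Even if both POs are observed, their Kullback–Leibler divergence is at most
$$\frac nK\cdot\frac{(2h)^2}{3/16}\le\frac12 .$$
By (F3), the sign of $\hat\omega$ is wrong with probability at least $1/4$. Together with (8) and (9), this gives
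$$\tfrac18\le40R\Sigma\log(1/t_0)+4R\Big(\frac4{3h}+\Lambda_1\Big).$$
Since $\Lambda_1\le\Sigma$, the claim follows. ∎

### C.4 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Take $x_1,\dots,x_K$ and $\nu$ from the definition of $M_{\mathcal X}(\gamma)$. Draw $N=\lceil2\log K/\gamma\rceil$ independent rules from $\nu$. The probability that some pair of points receives the same labels is at most $\binom K2e^{-N\gamma}<1$. Hence there are rules $r_1,\dots,r_N$ such that the digits $z_i(x)=r_i(x)$ give distinct codes.

Take $K+2$ outcomes at mutual distances greater than $\mu$. At most two of them are at distance less than $\mu/2$ from $\{y_-,y_+\}$. Let $S_1$ consist of $K$ of the others, and let $\mu_1=\mu/2$. Then (S) holds. Use a single channel, which sends $k$ to the $k$-th point of $S_1$.

By (5), every effect pattern $\theta\in\mathbb R^K$ is realized linearly, with Lipschitz constant at most $8\|\theta\|_\infty/\mu$. So condition (a) of Lemma 3 holds with $\Lambda_i=8/\mu$.

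For condition (b), use the nonempty sets among $\{r_i=0\}$ and $\{r_i=1\}$ as blocks. The function with true effect $3r_i$ isolates each of them with margin 3, because $r_i$ and the constants belong to $\mathcal R$. Thus $m_i\le2$ and $H=24/\mu$. Lemma 3 gives
$$\frac1R\lesssim\sqrt{1+n/K}+\frac{N\log(N+1)}\mu\lesssim\sqrt{n/K}+\frac{\log^2(K/\gamma)}{\gamma\mu}.\qquad∎$$

**Proof of Corollary 1.** The upper bound is Theorem 1 with $\hat\pi=\pi$.

For the lower bound, let $\gamma=\epsilon_n/2$. Since $M_{\mathcal X}\ge1$ and $M_{\mathcal X}(1)=1$, we have $1/(2\sqrt n)\le\gamma<1$. The definition of $\epsilon_n$ gives $M_{\mathcal X}(\gamma)\ge n\gamma^2$. A non-constant rule gives $M_{\mathcal X}(\gamma)\ge2$. Apply Theorem 3 with $\mu=1/2$ and $K=\max\{2,\lceil n\gamma^2\rceil\}\le n$. Then $\sqrt{K/n}\ge\gamma$ and $\log(K/\gamma)\lesssim\log n$. ∎

### C.5 Proof of Theorem 4

**Upper bound.** The first paragraph of Appendix C.4 shows that any $K\ge2$ points witnessing $M_{\mathcal X}(\epsilon)\ge K$ are separated by $\lceil2\log K/\epsilon\rceil$ rules. Condition (a) gives $K\le C_0\lceil2\log K/\epsilon\rceil^{d_x}$. It follows that
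$$M_{\mathcal X}(\epsilon)\lesssim\big(\log(2/\epsilon)/\epsilon\big)^{d_x}.$$
Likewise, $K\ge2$ shattered points are separated by $\lceil\log_2K\rceil$ rules, so condition (a) implies $D<\infty$.

If $d_x\le d_y$, apply Theorem 1 with $\epsilon=\min\{1,n^{-1/(2+d_x)}\log n\}$. Otherwise, apply Theorem 2 with $\epsilon=\frac12n^{-1/(2+d_y)}$ and any $\hat\xi_a$. In both cases, we take $\hat\pi=\pi$ and obtain the stated bound. The second choice also works when $d_y=d_x$.

For the lower bound, we must place many channels in one outcome space. The next lemma does this while keeping large radii for the channels that have few outcomes.

**Lemma 4 (Placing the channels).** *Suppose that $M_{\mathcal Y}(2\mu_j)\ge8G^2s_j+2$ for positive integers $s_1,\dots,s_G$. Then there are sets $S_j$ of size $s_j$ that satisfy (S).*

*Proof.* For each $j$, take $8G^2s_j+2$ points at mutual distances greater than $2\mu_j$. Discard two of them so that none of the rest is at distance less than $\mu_j$ from $\{y_-,y_+\}$. Select $2s_j$ of the rest uniformly at random, independently for each $j$.

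Call a selected point of family $j$ *bad* if it is at distance less than $\mu_{j'}$ from a selected point of another family $j'$. For a given point and a given $j'$, at most one candidate in family $j'$ is that close. This candidate is selected with probability $1/(4G^2)$.

Family $j$ thus has at most $s_j/(2G)$ bad points in expectation. By Markov's inequality and a union bound, with probability at least $1/2$ every family $j$ has at most $s_j$ bad points. On this event, let $S_j$ consist of $s_j$ selected points that are not bad. ∎

**Lower bound.** Condition (b) implies that $M_{\mathcal Y}(\epsilon)\ge c_1\epsilon^{-d}$ on $(0,1)$ for some $c_1\in(0,1]$. We may therefore apply Lemma 4 with $2\mu_j=(c_1/(8G^2s_j+2))^{1/d}$. By (5), a channel with $s_j$ outcomes then satisfies
$$\operatorname{Lip}(f_{j,\theta})\lesssim G^{1+2/d}\,s_j^{1/d}\,\|\theta\|_\infty.\tag{10}$$

Fix $L\ge1$, and use the $K=2^{d_xL}$ points of $[0,1)^{d_x}$ whose coordinates are multiples of $2^{-L}$. We code them by $N=d_xL$ binary digits, ordered from coarse to fine. That is, $z_i$ with $i=(l-1)d_x+s$ is the $l$-th binary digit of coordinate $s$. The blocks for this digit are the $m_i=2^l$ slabs on which the first $l$ digits of coordinate $s$ are fixed. We use $G=2N+1$ channels of two kinds.

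**Step 1: Channels that reveal the fine digits.** For $i=1,\dots,N+1$, one channel outputs the suffix $(z_i,\dots,z_N)$. It has $2^{N-i+1}$ outcomes. By (5), it provides the map $F_i$ of Lemma 3, and the constants $\Lambda_i$ are nonincreasing. For a digit of level $l$, (10) gives
$$\Lambda_i\lesssim L^{1+2/d}\,2^{d_x(L-l)/d}.$$
Since $d\le d_x$, we have $m_i\le2^{d_xl/d}$. Therefore
$$m_i\Lambda_i\lesssim L^{1+2/d}K^{1/d}.\tag{11}$$
This balance is the reason for the ordering. A fine digit needs many blocks, but its suffix is short, so the corresponding outcomes can be far apart.

**Step 2: Channels that isolate the slabs.** Fix a level $l$ and a coordinate $s$. Index the slabs by strings $b\in\{0,1\}^l$, which we also read as integers. Let $I$ be uniform on $\{1,\dots,l\}$, and let $\chi$ assign independent random signs to all binary strings of length at most $l$. Define
$$\alpha(b)=\chi(b_1,\dots,b_I),\qquad\beta(b')=(1-2b'_I)\,\chi(b'_1,\dots,b'_{I-1},1-b'_I).$$
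Given $I$, the product $\alpha(b)\beta(b')$ has mean zero unless $I$ is the first position at which $b$ and $b'$ differ. In that case, it equals $\operatorname{sign}(b-b')$. Thus
$$\mathbb E\,\alpha(b)\beta(b')=\operatorname{sign}(b-b')/l,\qquad\text{where }\operatorname{sign}(0)=0.$$

Take $V=100L^3$ independent copies $(\alpha_t,\beta_t)$. Since $2\cdot4^l\exp(-V/(32l^2))<1$, Hoeffding's inequality and a union bound give a realization with
$$\Big|\frac1V\sum_{t=1}^V\alpha_t(b)\beta_t(b')-\frac{\operatorname{sign}(b-b')}l\Big|\le\frac1{4l}\qquad\text{for all }b,b'.\tag{12}$$
Fix this realization. For a point in slab $b$, the channel draws $t$ uniformly from $\{1,\dots,V\}$ and outputs $(t,\alpha_t(b))$. It has $2V$ outcomes.

To isolate slab $b'$, use the coefficients $\theta(t,\pm1)=\pm6l\,\beta_t(b')$. By (5) and (12), the resulting true effect is constant on each slab $b$ and lies within $3/2$ of $6\operatorname{sign}(b-b')$. It is thus at least 3 larger on the slabs $b>b'$ than on $b'$, and at least 3 smaller on the slabs $b<b'$. The two rules in the definition of isolation are thresholds on coordinate $s$, so they belong to $\mathcal R$.

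By (10), condition (b) of Lemma 3 holds with
$$H\lesssim L\cdot L^{1+2/d}\,V^{1/d}\lesssim L^{2+5/d}.$$

**Step 3: The rate.** Since $m_i\le K^{1/d}$, the last bound and (11) give $\Sigma\lesssim L^{3+5/d}K^{1/d}$. Lemma 3 yields
$$\frac1R\lesssim\sqrt{1+n/K}+L^{4+5/d}K^{1/d}.$$
Choose $L=\big\lceil\frac{d}{d_x(d+2)}\log_2n\big\rceil$, so that $K\asymp n^{d/(d+2)}$. Then
$$\frac1R\lesssim n^{1/(2+d)}(\log n)^{4+5/d}.$$
The learner was arbitrary, so this proves the lower bound. ∎
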